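# A Short Proof of the Li–Cai Regret Bound in Crowdsourcing, With a Corrected Scheduler

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Li and Cai study the online assignment of $N$ tasks with $m$-dimensional features to $M$ workers whose service rates are unknown. Their regret compares the utility of a benchmark's total work with $T$ times the utility of the scheduler's average work. We show that one fixed tangent per task reduces this regret to a linear one, for which a sorting rule suffices. Assume bounded i.i.d. service and utilities that are nonnegative, nondecreasing, concave and $\pi$-Lipschitz. Given $T$ and $\delta$, the rule never exceeds a capacity. Against any feasible non-anticipating benchmark, its regret is at most $8\pi NM\sqrt{mT\ln(2T/\delta)}$ with probability $1-\delta$. This improves the stated bound by a factor of order $\sqrt{m\ln T}$. Our rule replaces their multi-task algorithm, for which we show that the stated bound is false. Their single-task algorithm, started from the all-ones assignment on the usable workers, has regret at most zero.

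**INDEX TERMS** Crowdsourcing, concave utility, upper confidence bound, regret bound.

## I. INTRODUCTION

A crowdsourcing platform splits a large task (L-task) into many atomic tasks, which workers process in parallel. The platform has to learn how productive its workers are while it assigns them work. Li and Cai [1] propose an algorithm OSS for one L-task and an algorithm OSM for several. Their main result, [1, Theorem 4], asserts that with probability $1-\delta$,

$$\mathrm{Reg}(T)\le \mathcal O\Big(\pi NMm\sqrt{T\ln\tfrac{1+Tm}{\delta}\,\ln T}\Big)+2\pi N\ln\tfrac{MT}{\delta}. \tag{1}$$

Their Theorem 2 is the single-task counterpart, and their Theorems 1 and 3 bound the violation of the capacities.

The argument in [1] addresses four difficulties: (1) concave utilities, by online convex optimization (OCO); (2) capacities, by dual variables; (3) integer decisions, by random rounding; and (4) unknown rates, by regression and confidence ellipsoids.

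None of these tools is needed for (1). To handle concavity, we give each task one price that never changes. The problem then separates over workers, so sorting takes care of capacities and integrality. To learn the rates, we use sample means.

The contributions are as follows.

- We prove a bound stronger than (1), for all $N,M,m$, $T\ge2$ and $\delta$, in the model of [1] as made precise in Section III. The proof uses one tangent line and the inequalities of Azuma–Hoeffding and Markov. It also allows arbitrary arrival times and deadlines.
- We prove the single-task theorems for OSS itself, by showing that it never leaves its all-ones starting point once unusable workers are removed.
- We show that the multi-task scheduler has to be changed. OSM as printed can have linear regret. Moreover, no scheduler that is independent of $\delta$ satisfies both Theorems 3 and 4 of [1] for all $\delta$.

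Throughout, regret means the quantity defined in [1, Eq. (6)]. Our reduction uses the form of that definition. We make no claim about regrets that evaluate both schedules on the same scale.

*Organization:* Section II reviews earlier work and Section III gives the model. Sections IV and V treat one and several L-tasks. Section VI gives the counterexamples and Section VII concludes. The proof of the main theorem consists of Section V and Appendices A and B.

## II. RELATED WORK

The analysis in [1] combines an OCO lemma of Xu *et al.* [2] with the confidence ellipsoids of Abbasi-Yadkori *et al.* [3]. The closest general theory is that of Agrawal and Devanur [4] on bandits with concave rewards. Their basic algorithm solves an optimistic convex program in each slot and samples from the solution. Their faster algorithms use Frank–Wolfe steps or Fenchel duality with OCO.

Later work also retains an optimization layer. In [5], Do *et al.* reduce concave rewards to scalar rewards by a Frank–Wolfe analysis. In [6], Pardeshi *et al.* combine concave maximization with dependent rounding. In [7], Wijewardena *et al.* treat Markovian service by queue-weighted indices and Lyapunov drift. The works [4]–[7] evaluate both schedules on the same scale. Our observation is that the whole layer can be removed for the regret of [1].

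The remaining ingredients are known. Linearizing by tangents is standard in online learning [8], where the tangent changes every round. Optimistic indices go back to Auer *et al.* [9] and earlier work. Our sorting rule is a weighted form of the combinatorial index policy of Gai *et al.* [10] and Kveton *et al.* [11], and Lemma 2 follows the usual optimism argument. We count failed confidence intervals to avoid a union bound over arms; a related use of Markov's inequality appears in [12].

The cost of not knowing $\delta$ was established by Gerchinovitz and Lattimore [13] and by Simchi-Levi *et al.* [14]; see also Fan and Glynn [15]. Proposition 2 adapts their change-of-measure idea to this model.

## III. PROBLEM FORMULATION AND SYSTEM MODEL

### A. PROBLEM FORMULATION

There are $M$ workers, $N$ L-tasks and $T\ge2$ slots. Task $j$ is present in the slots $a_j<t\le d_j$, where $0\le a_j<d_j\le T$ are fixed integers. Put $D_j=d_j-a_j$. The theorems of [1] concern $a_j=0$ and $d_j=T$.

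Task $j$ has a feature vector $v_j\in[0,1]^m$ with $\|v_j\|_2\le1$. Worker $i$ has a service vector $w_i^t\in[0,1]^m$ in slot $t$. The arrays $(w_1^t,\dots,w_M^t)$ are i.i.d. over $t$, with an unknown law. Put

$$y_j^i(t)=[w_i^t]^\top v_j,\qquad \theta_j^i=\mathbb E\,y_j^i(t),\qquad b=\sqrt m,\qquad K=bM .$$

Then $0\le y_j^i(t)\le b$, so a task receives at most $K$ units of work per slot.

The variable $x_j^i(t)\in\{0,1\}$ indicates that task $j$ is assigned to worker $i$ in slot $t$. It is zero when the task is absent. Each assignment consumes $r_i\ge0$ of the worker's capacity $C_i\ge0$. A schedule is *feasible* if $r_i\sum_jx_j^i(t)\le C_i$ for all $i,t$. Equivalently, worker $i$ receives at most

$$k_i=\max\{k\in\{0,\dots,N\}:kr_i\le C_i\}$$

tasks per slot. The total work of task $j$ is $X_j=\sum_{t,i}x_j^i(t)y_j^i(t)$.

The utility $f_j:[0,\infty)\to[0,\infty)$ is known when the task arrives. It is concave, nondecreasing and $\pi$-Lipschitz. (In [1], utilities are payments, and monotonicity is invoked in Appendix B.) We write $f_j'$ for the right derivative.

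After slot $t$, the scheduler observes $y_j^i(t)$ for the assigned pairs only. This is how we read the observation $z_\tau$ of [1, Eq. (11)]. That equation prints the estimated rate in place of the true rate, and so, taken literally, gives no information about the workers.

### B. PERFORMANCE METRICS

Let $x^*$ be a feasible benchmark schedule with total work $X_j^*$. Following [1, Eqs. (6), (7)], define

$$\mathrm{Reg}(T)=\sum_{j=1}^N\Big(f_j(X_j^*)-D_jf_j(X_j/D_j)\Big), \tag{2}$$

$$\mathrm{Fit}(T)=\sum_{t=1}^T\sum_{i=1}^M\Big(r_i\sum_{j=1}^Nx_j^i(t)-C_i\Big). \tag{3}$$

The benchmark may be any *non-anticipating* schedule, including an optimal one. It may know all tasks, the service law and all past service vectors, but not the current or future ones.

This restriction is necessary when $N\ge2$. Take one worker with $r_1=C_1=1$ and $w_1^t$ uniform on $[0,1]^2$, and two tasks with $v_j=e_j$ and $f_j(s)=s$. A clairvoyant benchmark earns $2/3$ per slot on average, while an online scheduler earns $1/2$ per assignment. Regret and fit cannot then both be sublinear.

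## IV. ONLINE ASSIGNMENT FOR A SINGLE L-TASK

### A. THE ONLINE ALGORITHM

Let $N=1$ and $D_1=T$, and drop the index $j$. We remove the workers with $r_i>C_i$, since no feasible schedule can use them. Put $g_i(x)=r_ix^i-C_i$.

In this section, $x^i(t)\in[0,1]$ is the probability with which OSS assigns the task to worker $i$. We read its initialization as setting the initial primal iterates to $\mathbf 1$ and the multipliers to $0$. With step sizes $\beta,\mu>0$, its updates are

$$\hat w_i^t=\Big(I+\sum_{\tau<t}x^i(\tau)^2vv^\top\Big)^{-1}v\sum_{\tau<t}x^i(\tau)z^i_\tau, \tag{4}$$

$$\alpha_i(t+1)=\max\{0,\ \alpha_i(t)+2\mu g_i(x(t))-\mu g_i(x(t-1))\}, \tag{5}$$

$$x^i(t+1)=\Pi_{[0,1]}\Big(x^i(t)+\beta\big(s_t[\hat w_i^t]^\top v-\alpha_i(t+1)r_i\big)\Big). \tag{6}$$

Here $z^i_\tau\ge0$ is the observed work, and $s_t\ge0$ is the slope of $f$ at the estimated average work.

### B. PERFORMANCE OF OSS

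**Theorem 1:** *In the setting of Section IV-A, OSS assigns the task to every worker in every slot, and $\mathrm{Fit}(T)\le0$.*

*Proof:* Suppose that so far all primal iterates equal $\mathbf 1$ and all multipliers vanish. Then (5) gives $\alpha_i(t+1)=\max\{0,\mu(r_i-C_i)\}=0$. The matrix in (4) is positive definite, so $[\hat w_i^t]^\top v\ge0$. Hence (6) gives $x^i(t+1)=1$, and the first claim follows by induction. Every term of (3) is then $r_i-C_i\le0$. □

**Theorem 2:** *In the setting of Section IV-A, OSS satisfies $\mathrm{Reg}(T)\le0$ for every realization.*

*Proof:* Theorem 1 gives $X^*\le X$. By concavity, $Tf(X/T)\ge f(X)+(T-1)f(0)\ge f(X^*)$. □

## V. ONLINE SCHEDULING FOR MULTIPLE L-TASKS

### A. THE ONLINE ALGORITHM

Fix $\delta\in(0,1)$ and put $L=\ln(2T/\delta)$. The *price* of task $j$ is

$$p_j=f_j'(K)\in[0,\pi]. \tag{7}$$

Let $n_j^i(t)$ count the assignments of task $j$ to worker $i$ before slot $t$, and let $\bar y_j^i(t)$ be the mean work observed in them. Define

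$$U_j^i(t)=\min\Big\{b,\ \bar y_j^i(t)+b\sqrt{L/n_j^i(t)}\Big\}, \tag{8}$$

with $U_j^i(t)=b$ when $n_j^i(t)=0$.

**Algorithm 1: OST (Online Scheduling by Tangents).** In each slot $t$, for each worker $i$:

1. Sort the present tasks by decreasing $p_jU_j^i(t)$, breaking ties by index.
2. Assign the first $k_i$ of them, or all of them if there are fewer.
3. Observe the work done and update (8).

### B. PERFORMANCE OF OST

**Theorem 3:** *OST is feasible in every slot. In particular, $\mathrm{Fit}(T)\le0$.*

*Proof:* Worker $i$ never receives more than $k_i$ tasks. □

**Theorem 4:** *In the model of Section III, fix a feasible non-anticipating benchmark. With probability at least $1-\delta$, OST satisfies*

$$\mathrm{Reg}(T)\le 8\pi NM\sqrt{mT\ln\frac{2T}{\delta}}\le16\pi NMm\sqrt{T\ln\frac{1+Tm}{\delta}\,\ln T}. \tag{9}$$

*In particular, it satisfies (1).*

**Lemma 1:** *For every task $j$ and every realization,*

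$$f_j(X_j^*)-D_jf_j(X_j/D_j)\le\pi K+p_j(X_j^*-X_j).$$

The proof is in Appendix A.

**Lemma 2:** *Under the assumptions of Theorem 4, with probability at least $1-\delta$,*

$$G:=\sum_{t,i,j}p_j\big(x_j^{i,*}(t)-x_j^i(t)\big)y_j^i(t)\le\pi bNM\big(2+5\sqrt{TL}\big).$$

The proof is in Appendix B.

*Proof of Theorem 4:* We have $G=\sum_jp_j(X_j^*-X_j)$ and $TL\ge1$. Summing Lemma 1 over $j$ and applying Lemma 2 gives

$$\mathrm{Reg}(T)\le\pi bNM+G\le\pi bNM\big(3+5\sqrt{TL}\big)\le8\pi bNM\sqrt{TL}.$$

The second inequality in (9) follows from $\sqrt m\le m$, $L\le2\ln\frac{1+Tm}{\delta}$ and $1\le2\ln T$. □

*Remark:* OSM weights a task by its marginal utility at the running average of its work. Such weights can be kept. If all $D_j=T$, Theorem 4 also holds with the prices $p_j(t)=f_j'(S_j(t-1)/t)$, where $S_j(t)$ is the work that task $j$ has received through slot $t$. Appendix C proves this.

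## VI. COUNTEREXAMPLES

This section explains why OSM was replaced. It is not used in the proof of Theorem 4. Both examples have one worker and two tasks, with $D_j=T$ and $f_j(s)=s$.

**Proposition 1:** *OSM, as printed in [1, Algorithm 2], has $\mathrm{Reg}(T)\ge T/2$ on some instance.*

*Proof:* Take $m=1$, $v_1=v_2=1$, $r_1=1$, $C_1=2$, and $w_1^t$ uniform on $[1/2,1]$. The optimal schedule runs both tasks in every slot. Lines 6 and 10 of OSM assign at most one task to the worker in each slot. Thus $\mathrm{Reg}(T)\ge\sum_tw_1^t\ge T/2$. □

Allowing OSM several assignments per slot is not enough. When the other parameters are fixed, the bounds in [1, Theorems 3 and 4] are at most

$$R(\delta)=c\Big(\sqrt{T\ln(T/\delta)\ln T}+\ln(T/\delta)\Big)$$

for a constant $c$. The next result applies to every variant of OSM that uses the feedback of Section III and whose parameters do not depend on $\delta$.

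**Proposition 2:** *There are two instances with the following property. For every $c$ and all large $T$, no scheduler independent of $\delta$ satisfies*

$$\Pr[\mathrm{Reg}(T)>R(\delta)]\le\delta\quad\text{and}\quad\Pr[\mathrm{Fit}(T)>R(\delta)]\le\delta$$

*on both instances for all $\delta\in(0,1)$. The scheduler may randomize, know $T$ and exceed the capacity.*

*Proof:* Take $m=2$, $v_j=e_j$, $r_1=C_1=1$ and $w_1^t=(3/8,u_t)$. Let $u_t$ be uniform on $[0,1/2]$ under the law $P$, and uniform on $[0,1]$ under the law $Q$. Suppose that such a scheduler exists, and let $n_j$ count its assignments of task $j$. Then $\mathrm{Fit}(T)=n_1+n_2-T$.

Under $P$, the benchmark always runs task 1. With $Z=\sum_tx_2^1(t)(u_t-1/4)$, definition (2) rearranges to

$$n_2=8\,\mathrm{Reg}(T)+3\,\mathrm{Fit}(T)+8Z .$$

The martingale sum $Z$ has $\mathbb EZ^2\le T/16$, so $P(Z>\sqrt T)\le1/16$. Put $A=11R(1/6)+8\sqrt T=\mathcal O(\sqrt T\ln T)$. Taking $\delta=1/6$ shows that the event $E=\{n_2\le A,\ \mathrm{Fit}(T)\le A\}$ has $P(E)\ge1/2$.

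Consider a record of decisions and observations in which all $n_2$ observed values $u_t$ lie in $[0,1/2]$. Its likelihood under $Q$ is $2^{-n_2}$ times its likelihood under $P$. Hence $Q(E)\ge2^{-A-1}$.

Under $Q$, the benchmark always runs task 2. Given the record, the unobserved $u_t$ are independent and uniform on $[0,1]$. By symmetry, their sum is at least $(T-n_2)/2$ with probability at least $1/2$. The regret equals this sum minus $3n_1/8$. So with $Q$-probability at least $2^{-A-2}$,

$$\mathrm{Reg}(T)\ge\frac{T-A}{2}-\frac{3(T+A)}{8}=\frac{T-7A}{8}.$$

But $R(2^{-A-3})=\mathcal O(T^{3/4}\ln T)$. For large $T$, this contradicts the regret bound at $\delta=2^{-A-3}$. □

## VII. CONCLUSION

For the regret of Li and Cai, one fixed tangent replaces each concave utility at a cost independent of $T$. Sorting optimistic sample means then achieves their multi-task bound, improved by a factor of order $\sqrt{m\ln T}$ and with no capacity violation. The bound fails for their printed multi-task algorithm. Their single-task bounds hold for OSS under the conventions of Sections III and IV-A.

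## APPENDIX

### A. PROOF OF LEMMA 1

*Proof:* Drop the index $j$ and put $h(s)=f(s)-ps$. By (7), the concave function $h$ attains its maximum at $K$, so it is nondecreasing on $[0,K]$. Since $X/D\in[0,K]$, $D\ge1$ and $h(0)\ge0$,

$$f(X^*)-Df(X/D)-p(X^*-X)=h(X^*)-Dh(X/D)\le h(K)-h(0)\le\pi K .$$

□

### B. PROOF OF LEMMA 2

We use the Azuma–Hoeffding inequality [16], [17] in the following form. Let $\xi_1,\dots,\xi_T$ be martingale differences. Suppose that $\xi_t$ lies in an interval of length $\ell_t$ determined by the past, and that $\sum_t\ell_t^2\le V$ for a constant $V$. Then

$$\Pr\Big[\sum_t\xi_t>\sqrt{VL}\Big]\le e^{-2L}=\frac{\delta^2}{4T^2}. \tag{10}$$

(For $V>0$, this is Markov's inequality for the supermartingale $\exp\sum_{\tau\le t}(\lambda\xi_\tau-\lambda^2\ell_\tau^2/8)$ with $\lambda=4\sqrt{L/V}$.)

Here the past of slot $t$ consists of all earlier service vectors and any independent random seed of the benchmark. It determines $x(t)$, $x^*(t)$ and $U(t)$.

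*Proof:* We suppress indices where possible. Substituting $y=U+(y-\theta)+(\theta-U)$ splits $G$ as $G_1+G_2+G_3$.

*The first sum.* For each worker and slot, OST maximizes $\sum_jp_jx_j^iU_j^i$ over the feasible choices, because the scores are nonnegative. Hence $G_1\le0$.

*The second sum.* The contribution of slot $t$ to $G_2$ is a martingale difference with $\ell_t\le\pi bNM$. By (10), $G_2\le\pi bNM\sqrt{TL}$ except with probability at most $\delta/2$.

*The third sum.* For a pair $(i,j)$ and $1\le n\le T$, put

$$Z_n=\sum_tx(t)\,\mathbf 1\{n(t)<n\}\,(y(t)-\theta).$$

The coefficients $x(t)\mathbf 1\{n(t)<n\}$ are determined by the past, and at most $n$ of them equal $1$. So (10) applies to $\pm Z_n$ with $V=nb^2$.

Call the pair *bad* if $|Z_n|>b\sqrt{nL}$ for some $n\le T$, and *good* otherwise. A pair is bad with probability at most $2Te^{-2L}\le\delta/(2T)$. By Markov's inequality, there are at most $NM/T$ bad pairs, except with probability at most $\delta/2$. Since $U,\theta\in[0,b]$, each bad pair contributes at most $\pi bT$ to $G_3$. Together they then contribute at most $\pi bNM$.

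Now take a good pair. If $n(t)=n\ge1$, then $\bar y(t)-\theta=Z_n/n$, so $0\le U-\theta\le2b\sqrt{L/n}$. If $n(t)=0$, then $0\le U-\theta\le b$. In both cases,

$$p\,(x^*-x)(\theta-U)\le\pi x\,(U-\theta).$$

Each value of $n(t)$ occurs at most once among the slots with $x(t)=1$. The pair therefore contributes at most

$$\pi b\Big(1+2\sum_{n=1}^T\sqrt{L/n}\Big)\le\pi b\big(1+4\sqrt{TL}\big).$$

Thus $G_3\le\pi bNM(2+4\sqrt{TL})$ except with probability at most $\delta/2$. Adding the three bounds proves the lemma. □

### C. PROOF OF THE REMARK

*Proof:* Appendix B uses only that the prices lie in $[0,\pi]$ and are determined by the past. So Lemma 2 holds with $p_j(t)$ in place of $p_j$.

Drop the index $j$. Let $Y_t,Y_t^*\in[0,K]$ be the work received in slot $t$ under the two schedules, and put $q_t=f'(S(t)/T)$. The sequence $q_t$ is nonincreasing in $[0,\pi]$, and $f'(K)\le p(t)\le q_{t-1}$. The tangent at $K$ gives

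$$f(X^*)\le f(0)+\pi K+\sum_tp(t)Y_t^* .$$

The tangents at the points $S(t)/T$ give

$$Tf(X/T)-Tf(0)\ge\sum_tq_tY_t\ge\sum_tq_{t-1}Y_t-K(q_0-q_T)\ge\sum_tp(t)Y_t-\pi K .$$

Subtracting and summing over tasks yields $\mathrm{Reg}(T)\le2\pi KN+G$. With probability at least $1-\delta$, this is at most $\pi bNM(4+5\sqrt{TL})$. Since $\sqrt{TL}\ge\sqrt{2\ln4}>4/3$, (9) follows. □
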